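# A sharp angle condition for Nash equilibrium seeking with network-independent step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking under partial-decision information, via the standard scheme in which each agent averages its neighbors' estimates and then takes a projected pseudo-gradient step. For strongly monotone games, the known step-size bounds vanish as the network mixes more slowly. We ask when each agent can instead keep the step it would use if it were alone. In potential games, it can do so on every strongly connected digraph. In unconstrained quadratic games, with self-weights at least $1/2$, the answer depends on the sector angle $\theta$ of the game and on the sector angle $\varphi$ of the Laplacian in the Perron-Frobenius inner product. The scheme converges linearly if $2\theta+\varphi\le\pi/2$. For every pair of angles violating this inequality, there is a game in which no network-independent steps work. The critical angle is thus $\pi/(2m)$ for digraphs whose cycles have length at most $m$. It is $\pi/4$ for reversible networks, where we also allow arbitrary convex local constraints. For non-quadratic games, the critical angle is zero.

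## I. Introduction

In networked markets, traffic systems and power grids, the cost of an agent often depends on decisions that it cannot observe. A Nash equilibrium (NE) can still be computed if the agents estimate each other's strategies through local communication [2], [3]. The basic method for this *partial-decision information* setting alternates an averaging step with a projected pseudo-gradient step.

Under strong monotonicity, methods of this kind converge linearly on undirected and balanced networks [4], [5]. Bianchi and Grammatico [1] covered row stochastic digraphs, by showing that averaging contracts the disagreement in a space weighted by the Perron-Frobenius (PF) eigenvector. Later work treats time-varying digraphs [6] and improves the rate by extrapolation [7]. In these results the step size depends on global properties of the network and of the game. It is also conservative: the experiment in [1] converges with a step 400 times the certified one.

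The dependence on the network can be avoided with adaptive consensus gains [8], which change the dynamics, or with vanishing steps [1], [9], which give up the linear rate guarantee. The work closest to ours is [10], which obtains fixed, network-independent steps when the pseudo-gradient is diagonally dominant. That hypothesis limits the strength of the coupling. For instance, it fails in a Cournot market with sufficiently many firms.

We ask for which games an agent can ignore the network and use the step $1/\ell_i$, where $\ell_i$ is the smoothness constant of its cost in its own variable. It turns out that the coupling may be strong, provided that it is not too far from symmetric. Where [1] bounds the norm of the averaging matrix in the PF-weighted space, we bound an angle in the same space, using the notion of matrix phase [11], [12].

*Contribution:* To our knowledge, we give the first sharp condition for convergence with network-independent steps.

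- In strongly convex potential games, any steps $\alpha_i<2/\ell_i$ give linear convergence on every strongly connected digraph, with arbitrary convex local constraints (§III-A).
- In unconstrained quadratic games, with self-weights at least $1/2$, any steps $\alpha_i\le1/\ell_i$ give linear convergence if $2\theta+\varphi\le\pi/2$. Under strict inequality, the time constant is linear in the condition number. Convergence extends to constrained games on a class of networks containing the reversible ones. The inequality is sharp for every $\varphi$, however small the steps (§III-B).
- In non-quadratic games, an arbitrarily small skew perturbation of a potential game can prevent convergence, even with two agents (§III-C).

*Basic notation:* $\mathrm i$ is the imaginary unit and $v^{\mathsf H}$ the conjugate transpose. The symbols $\otimes$ and $\circ$ denote the Kronecker and entrywise products. For $M\succ0$, $\langle v,w\rangle_M:=v^{\mathsf H}Mw$, with norm $\|\cdot\|_M$; the subscript is dropped if $M=I$. In proofs, $c$ and $C$ are positive constants that may change between lines and do not depend on the trajectory.

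*Operator-theoretic notation:* Let $\Sigma(a,b):=\{re^{\mathrm i\psi}\mid r\ge0,\ a\le\psi\le b\}$. If $b-a<\pi$, a sum of nonzero elements of $\Sigma(a,b)$ is a nonzero element of it. The *angle* of a real matrix $M$ with $M+M^\top\succeq0$ is the least $\theta\ge0$ such that $v^{\mathsf H}Mv\in\Sigma(-\theta,\theta)$ for all complex $v$. For a convex function $g$, $\partial g$ is its subdifferential and $\operatorname{prox}_g$ its proximal map. The indicator function of a set $S$ is $\iota_S$.

## II. Mathematical setup

### A. The game

Each agent $i\in\mathcal I:=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n:=\sum_in_i$. The pseudo-gradient is $F:=\operatorname{col}((F_i)_{i\in\mathcal I})$, where $F_i:=\nabla_{x_i}J_i$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.

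**Standing Assumption 2.** $F$ is $\mu$-strongly monotone and $\ell_0$-Lipschitz on $\mathbb R^n$, with $\mu>0$.

The game then has a unique NE $x^*\in\prod_i\Omega_i$, characterized by $\langle F_i(x^*),x_i-x_i^*\rangle\ge0$ for all $x_i\in\Omega_i$ and all $i$ [13]. Let $\kappa:=\ell_0/\mu$. Let $\ell_i\le\ell_0$ be the least Lipschitz constant of $F_i(\cdot,x_{-i})$ valid for all $x_{-i}$.

**Definition 1.** The game is *potential* if $F=\nabla P$ for some function $P$. It is *quadratic* if $F(x)=Ax+F(0)$; its *angle* $\theta\in[0,\pi/2)$ is then the angle of $A$.

If $H$ and $S$ are the symmetric and skew parts of $A$, then $\tan\theta=\|H^{-1/2}SH^{-1/2}\|$. Hence $\theta=0$ exactly for potential games. The diagonal blocks $A_{ii}$ are Hessians, so they are symmetric, and $\ell_i=\|A_{ii}\|$.

### B. Network communication

Agent $i$ gives weight $w_{i,j}>0$ to each agent $j$ from which it receives, and $w_{i,j}=0$ to the others. Let $W:=[w_{i,j}]$.

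**Standing Assumption 3.** The digraph is strongly connected, $W\mathbf 1=\mathbf 1$, and $w_{i,i}>0$ for all $i$.

Let $q>0$ be the PF eigenvector, with $q^\top W=q^\top$ and $q^\top\mathbf 1=1$. Let $Q:=\operatorname{diag}(q)$ and $q_{\min}:=\min_iq_i$.

**Lemma 1** ([1, Lemma 1])**.** The second largest singular value $\bar\sigma$ of $Q^{1/2}WQ^{-1/2}$ is less than $1$, and $\|Wv\|_Q\le\bar\sigma\|v\|_Q$ whenever $q^\top v=0$.

**Definition 2.** The *angle* $\varphi$ of the network is the angle of $Q(I-W)$. The network is *lazy* if $w_{i,i}\ge1/2$ for all $i$. It is *reversible* if $QW$ is symmetric, that is, if $\varphi=0$.

The angle $\varphi$ is the essential phase of the Laplacian studied in [12]. Laziness can be enforced locally. On an undirected graph, the weights $w_{i,i}=1/2$ and $w_{i,j}=1/(2\deg i)$ are lazy and reversible.

Consider the Markov chain with transition matrix $W$ started at $i$. We denote by $f_{i,t}$ the probability that it first returns to $i$ at time $t\ge1$.

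**Lemma 2.**

(i) If no simple directed cycle is longer than $m$, then $\varphi\le\pi/2-\pi/m$. In particular, $\varphi<\pi/2$.

(ii) If the network is lazy and $\|v\|_Q=1$, then $\langle v,Wv\rangle_Q$ lies in the convex hull of the point $1$ and the disc $\{w\in\mathbb C\mid|w|\le\sin\varphi\}$.

(iii) If the network is lazy and reversible, then $f_{i,t}$ is nonincreasing in $t$, for all $i$.

### C. Partial-decision information scenario

Agent $i$ stores an estimate $\boldsymbol x_i=\operatorname{col}((\boldsymbol x_{i,j})_j)\in\mathbb R^n$ of the joint strategy, with $\boldsymbol x_{i,i}=x_i$. Let $\boldsymbol x:=\operatorname{col}((\boldsymbol x_i)_i)$ and $\boldsymbol x^*:=\mathbf 1\otimes x^*$. The matrix $\mathcal R_i$ extracts block $i$ from a vector in $\mathbb R^n$. We set
$$\mathcal R:=\operatorname{diag}((\mathcal R_i)_i),\quad \boldsymbol W:=W\otimes I_n,\quad \boldsymbol Q:=Q\otimes I_n,\quad \bar Q:=\operatorname{diag}((q_iI_{n_i})_i).$$

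The *mean* of a stacked vector $\boldsymbol y$ is $\bar y:=\sum_iq_i\boldsymbol y_i$, and $\boldsymbol y_\perp:=\boldsymbol y-\mathbf 1\otimes\bar y$. This decomposition is $\boldsymbol Q$-orthogonal, and $\boldsymbol W$ preserves the mean. The vector $\mathcal R^\top u$ has mean $\bar Qu$, and $\|\mathcal R^\top u\|_{\boldsymbol Q}=\|u\|_{\bar Q}$.

## III. Nash equilibrium seeking with local step sizes

We study the following iteration. The choice $\alpha_i=\alpha/q_i$ gives [1, Algorithm 1].

> **Algorithm 1.** Starting from any $\boldsymbol x^0$, each agent $i$, with step $\alpha_i>0$, repeats
> $$\hat{\boldsymbol x}_i^k=\sum_jw_{i,j}\boldsymbol x_j^k,\qquad x_i^{k+1}=\operatorname{proj}_{\Omega_i}\big(\hat{\boldsymbol x}_{i,i}^k-\alpha_iF_i(\hat{\boldsymbol x}_i^k)\big),\qquad \boldsymbol x_{i,-i}^{k+1}=\hat{\boldsymbol x}_{i,-i}^k.$$

Let $\boldsymbol y^k:=\boldsymbol x^k-\boldsymbol x^*$. The algorithm *converges linearly* if there are $C>0$ and $r<1$ such that $\|\boldsymbol y^k\|\le Cr^k\|\boldsymbol y^0\|$ for all $k$ and all $\boldsymbol y^0$. Define
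$$G(y):=F(x^*+y)-F(x^*),\qquad g_i(\xi):=\langle F_i(x^*),\xi\rangle+\iota_{\Omega_i}(x_i^*+\xi).$$
Each $g_i$ is convex, with $g_i\ge0=g_i(0)$. With $\hat{\boldsymbol y}^k:=\boldsymbol W\boldsymbol y^k$ and $\xi^k:=\mathcal R\boldsymbol y^k$, the strategy update is $\xi_i^k=\operatorname{prox}_{\alpha_ig_i}(\hat{\boldsymbol y}_{i,i}^{k-1}-\alpha_iG_i(\hat{\boldsymbol y}_i^{k-1}))$. Equivalently,
$$\boldsymbol y^k=\boldsymbol W\boldsymbol y^{k-1}+\mathcal R^\top u^k,\qquad \alpha_i^{-1}u_i^k+G_i(\hat{\boldsymbol y}_i^{k-1})+\nu_i^k=0,\qquad \nu_i^k\in\partial g_i(\xi_i^k).\tag{1}$$
We write $\boldsymbol y^k=\mathcal T(\boldsymbol y^{k-1})$. The vectors $\boldsymbol y^k$, $u^k$ and $\nu^k$ are Lipschitz functions of $\boldsymbol y^{k-1}$ that vanish at $0$. Proofs not given in the text are in the Appendix.

### A. Case 1: Potential games

**Theorem 1.** If the game is potential and $\alpha_i<2/\ell_i$ for all $i$, then Algorithm 1 converges linearly.

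Although all agents move at once, each changes only one block of its own estimate, and averaging cannot increase the $q$-weighted potential. This is why the step bound of block coordinate descent suffices.

**Remark 1.** The constant $2$ cannot be increased. Take $J_i=\ell_ix_i^2/2$ without constraints, and $\alpha_i>2/\ell_i$. At $W=I$ the iteration has the eigenvalue $1-\alpha_i\ell_i<-1$, so it is unstable for all admissible $W$ near $I$.

**Remark 2.** For unconstrained quadratic potential games, the local steps are paracontractions in $\|\cdot\|_A$, and convergence also follows from [14]. That argument does not extend to Theorem 1, since the fixed points of a local step form a best-response graph, which need not be convex.

### B. Case 2: Quadratic games

Let $\boldsymbol A:=I_N\otimes A$ and $D_i:=\alpha_i^{-1}I-A_{ii}$. Note that $D_i\succeq0$ if $\alpha_i\le1/\ell_i$. The second relation in (1) becomes
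$$D_iu_i^k+\mathcal R_iA\boldsymbol y_i^k+\nu_i^k=0.\tag{2}$$
Our analysis pairs (2) with the increment $u_i^k$, rather than with the error. This produces a Kronecker product of a network matrix and a game matrix. The angles of the two factors add, as in [11].

**Lemma 3.** Let the network be lazy. Let $\zeta\ne1$ satisfy $\operatorname{Im}\zeta\le0$ and $|\zeta|\sin\varphi<1$. Set $\beta:=\arg(1-\zeta)\in[0,\pi]$ and $\psi:=\arcsin(|\zeta|\sin\varphi)$. If
$$\max\{\beta,\psi\}+\psi+2\theta<\pi,\tag{3}$$
then, for every nonzero $\boldsymbol y\in\mathbb C^{Nn}$,
$$\langle\boldsymbol A\boldsymbol y,(I-\zeta\boldsymbol W)\boldsymbol y\rangle_{\boldsymbol Q}\in\Sigma\big(-\psi-\theta,\ \max\{\beta,\psi\}+\theta\big)\setminus\{0\}.$$

**Theorem 2.** Let the game be quadratic, with $\Omega_i=\mathbb R^{n_i}$, and let the network be lazy. If
$$2\theta+\varphi\le\frac\pi2\tag{4}$$
and $\alpha_i\le1/\ell_i$ for all $i$, then Algorithm 1 converges linearly. Moreover, if $\alpha_i=1/\ell_i$ for all $i$ and $\delta:=\pi/2-2\theta-\varphi>0$, then the spectral radius of $\mathcal T$ is at most
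$$\max\Big\{\cos\frac\delta2,\ \ 1-\frac{q_{\min}(1-\bar\sigma)}{2\kappa}\sin\frac\delta2\Big\}.\tag{5}$$

*Proof.* Here $\nu=0$ and $\mathcal T$ is a real linear map. Let $z\ne0$ be an eigenvalue, with eigenvector $\boldsymbol y$. We may assume $\operatorname{Im}z\ge0$. Set $\zeta:=1/z$ and $\hat{\boldsymbol y}:=\zeta\boldsymbol W\boldsymbol y$. Since $\boldsymbol y=\mathcal T(\zeta\boldsymbol y)$,
$$(I-\zeta\boldsymbol W)\boldsymbol y=\mathcal R^\top u,\qquad u_i=-\alpha_i\mathcal R_iA\hat{\boldsymbol y}_i.\tag{6}$$

We first separate $z$ from $1$. Suppose $|z|>\bar\sigma$. The first equation in (6) and Lemma 1 give
$$(1-\zeta)\bar y=\bar Qu,\qquad \|\boldsymbol y_\perp\|_{\boldsymbol Q}\le\frac{|z|\,\|u\|_{\bar Q}}{|z|-\bar\sigma},\qquad \|\hat{\boldsymbol y}_\perp\|_{\boldsymbol Q}\le\frac{\bar\sigma\|u\|_{\bar Q}}{|z|-\bar\sigma}.$$
In particular $\bar y\ne0$, since otherwise $\boldsymbol y=0$. The second equation in (6) reads
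$$\zeta A\bar y=-\operatorname{col}((u_i/\alpha_i)_i)-\mathcal R\boldsymbol A\hat{\boldsymbol y}_\perp.$$
Pair it with $\bar y$, and use $\|u\|_{\bar Q}=|1-\zeta|\,\|\bar y\|_{\bar Q^{-1}}$ and $|\bar y^{\mathsf H}A\bar y|\ge\mu q_{\min}\|\bar y\|_{\bar Q^{-1}}^2$. This yields
$$\mu q_{\min}\le|z-1|\Big(\frac1{\min_i\alpha_i}+\frac{\ell_0\bar\sigma}{|z|-\bar\sigma}\Big).\tag{7}$$
Hence $z\ne1$.

Next, by (2) and (6),
$$\langle\boldsymbol A\boldsymbol y,(I-\zeta\boldsymbol W)\boldsymbol y\rangle_{\boldsymbol Q}=-\sum_iq_iu_i^{\mathsf H}D_iu_i\le0.$$
The sector in Lemma 3 contains the positive reals and has opening less than $\pi$, so it contains no negative real. Therefore (3) must fail whenever $|\zeta|\sin\varphi<1$. If $|z|\ge1$, however, then $\beta<\pi/2$ and $\psi\le\varphi<\pi/2$, so (4) implies (3). Thus $|z|<1$, which proves linear convergence.

For the rate, let $\alpha_i=1/\ell_i\ge1/\ell_0$. Then (7) gives $q_{\min}(|z|-\bar\sigma)\le\kappa|z-1|$, and this holds trivially if $|z|\le\bar\sigma$. Since $|z|\ge1-|z-1|$, we obtain
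$$|z-1|\ge\frac{q_{\min}(1-\bar\sigma)}{2\kappa}.$$
Suppose $|z|>\cos\frac\delta2$. From $\sin\varphi\le\sin(\varphi+\frac\delta2)\cos\frac\delta2$, we get $|\zeta|\sin\varphi<1$ and $\psi<\varphi+\frac\delta2$. The failure of (3) then forces $\beta>\frac\pi2+\frac\delta2$. Hence
$$|\zeta|-1\ge\operatorname{Re}\zeta-1\ge|1-\zeta|\sin\tfrac\delta2.$$
Multiplying by $|z|$ gives $1-|z|\ge|z-1|\sin\frac\delta2$, and (5) follows. ∎

**Remark 3.** For a fixed network and margin $\delta$, (5) gives an asymptotic time constant $O(\kappa)$. The bounds in [1] and in the accelerated method [7] scale as $\kappa^2$, although they cover all strongly monotone games.

**Remark 4.** Laziness enters Theorem 2 only through Lemma 2(ii). By Lemma 1, that inclusion holds on every network with $\bar\sigma$ in place of $\sin\varphi$. Hence the convergence claim also holds without laziness if (4) is replaced by $\bar\sigma\le\cos2\theta$.

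With constraints the iteration is nonlinear, and an eigenvalue argument no longer suffices. The same angle condition still applies when the return probabilities are monotone.

**Theorem 3.** Let the game be quadratic, with arbitrary closed convex sets $\Omega_i$. Let the network be lazy, with $f_{i,t}$ nonincreasing in $t$ for every $i$, as is the case for lazy reversible networks. If (4) holds and $\alpha_i\le1/\ell_i$ for all $i$, then Algorithm 1 converges linearly.

The proof pairs (2) with an anticausal fractional difference of the increments, of order $1/2-\varphi/\pi$. This rotates the sector of Lemma 3 into the right half-plane, while the projections still contribute with the correct sign.

We now show that (4) cannot be weakened. In the next statement, the game and the graph are fixed before the steps are chosen.

**Theorem 4.** Let $m\ge2$, $\varphi\in[0,\pi/2-\pi/m]$ and $\theta\in(0,\pi/2)$, with $2\theta+\varphi>\pi/2$. There are an unconstrained quadratic game of angle $\theta$, with $N=2m$ scalar strategies, and a Laplacian $L$ with the following property. For any steps $\alpha_1,\dots,\alpha_N>0$ and all sufficiently small $\varepsilon>0$:

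(i) the network $W=I-\varepsilon L$ is lazy and doubly stochastic, has angle $\varphi$, and has no simple directed cycle longer than $m$;

(ii) Algorithm 1 diverges exponentially from some initial condition.

Combining Theorems 2–4 with Lemma 2 gives the critical angles.

**Corollary 1.** Consider the lazy networks with no simple directed cycle longer than $m$. In every unconstrained quadratic game with $\theta\le\pi/(2m)$, the steps $\alpha_i=1/\ell_i$ give linear convergence on all these networks. For each $\theta\in(\pi/(2m),\pi/2)$, there is a game of angle $\theta$ in which no choice of steps does so. For lazy reversible networks, the same statements hold with threshold $\pi/4$, and the convergence statement allows constraints.

In particular, in the unconstrained case, $\theta\le\pi/(2N)$ suffices on all lazy digraphs with $N$ nodes. For even $N\ge4$, this is optimal within a factor of two.

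### C. Case 3: Non-quadratic games with a small angle

Theorems 1 and 2 suggest that a small bound on the angle of the Jacobian of $F$ might suffice for general games. This is false.

**Theorem 5.** For every $\eta\in(0,1]$ there is $\ell_0$ with the following property. For any steps $\alpha_1,\alpha_2>0$, there are a lazy symmetric network and an unconstrained two-agent game, with $n_1=n_2=2$, such that:

(i) $F=\nabla P+\eta S$ is $\ell_0$-Lipschitz, $P$ is $1$-strongly convex, and $S$ is a skew-symmetric linear map of norm $1$;

(ii) Algorithm 1 has a trajectory that stays at a constant positive distance from $\boldsymbol x^*$.

Wherever the Jacobian of this $F$ exists, its angle is at most $\arctan\eta$.

## IV. Example: A Nash-Cournot game

Consider the market model of [1, §IV], with cross-price effects allowed. Firm $i$ delivers $B_ix_i$ to the markets, subject to box constraints on $x_i$. Let $B:=[B_1\ \cdots\ B_N]$. The prices are $\bar P-\Xi Bx$, with $\Xi+\Xi^\top\succ0$, and
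$$J_i(x)=x_i^\top C_ix_i+c_i^\top x_i-(\bar P-\Xi Bx)^\top B_ix_i,\qquad C_i\succ0.$$
The game is quadratic, with
$$A=B^\top\Xi B+\operatorname{diag}\big((2C_i+B_i^\top\Xi^\top B_i)_i\big).$$
Hence $\theta$ is at most the angle of $\Xi$, for any number of firms.

In [1], $\Xi$ is diagonal, so the game is potential. The data there give $\ell_i\le2\cdot16+2\cdot3=38$. By Theorem 1, any steps $\alpha_i<1/19$ work on every admissible network. The value certified in [1], for one network with $N=20$, is $\alpha\approx3\times10^{-5}$. At the average weight $q_i=1/20$, this corresponds to $\alpha_i\approx6\times10^{-4}$, almost ninety times smaller.

For a non-potential instance, take two markets with a one-way spillover, $\Xi=\left[\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right]$, whose angle is $\arcsin(|a|/2)$. If $|a|\le\sqrt2$, Theorem 3 shows that the steps $1/\ell_i$ work on every lazy reversible network. No diagonal dominance is needed.

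## V. Conclusion

Agents can tune the standard pseudo-gradient scheme from their own costs alone in potential games, and in quadratic games up to a sharp angle. The network enters the threshold only through the angle of its Laplacian in the PF-weighted space.

Two questions remain open. We do not know whether Theorem 3 holds without monotone return probabilities. Also, Theorem 4 is sharp over all networks of a given angle, and the exact threshold for a fixed number of agents is undetermined.

## Appendix

### 1) Proof of Lemma 2

(i) We use a cycle decomposition, a standard route to sector bounds for Markov chains [15]. The edge weights $q_iw_{i,j}$, $i\ne j$, form a circulation. Hence $Q(I-W)$ is a nonnegative combination of Laplacians of simple directed cycles of the graph. The Laplacian of a cycle of length $m'\le m$ is normal, with nonzero eigenvalues $1-e^{2\pi\mathrm ir/m'}$. Its angle is therefore $\pi/2-\pi/m'$. The claim follows by summation.

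(ii) The matrix $2W-I$ is stochastic with stationary vector $q$. By Jensen's inequality, it is nonexpansive in $\|\cdot\|_Q$. Write $\langle v,Wv\rangle_Q=1-re^{\mathrm i\psi}$, with $r\ge0$ and $|\psi|\le\varphi$. Then $|1-2re^{\mathrm i\psi}|\le1$, so $r\le\cos\psi$. Thus $\langle v,Wv\rangle_Q$ lies on the segment from $1$ to $1-e^{\mathrm i\psi}\cos\psi$, a point of modulus $|\sin\psi|$.

(iii) First, $f_{i,1}=w_{i,i}\ge1/2\ge f_{i,2}$. Let $W'$ and $Q'$ be obtained by deleting row and column $i$, and let $a:=(w_{j,i})_{j\ne i}$. By reversibility, $f_{i,t}=q_i^{-1}\langle a,(W')^{t-2}a\rangle_{Q'}$ for $t\ge2$. The matrix $W'$ is self-adjoint in this inner product, and its spectrum lies in $[0,1]$ by (ii). So $f_{i,t}$ is nonincreasing. ∎

### 2) Proof of Lemma 3

Diagonalizing the skew matrix $H^{-1/2}SH^{-1/2}$ unitarily, we can write
$$A^\top=\sum_ra_rh_rh_r^{\mathsf H},$$
where $(h_r)$ is a basis of $\mathbb C^n$, $\operatorname{Re}a_r=1$ and $|\arg a_r|\le\theta$. The vectors $v_r:=(I_N\otimes h_r^{\mathsf H})\boldsymbol y$ are not all zero, and
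$$\langle\boldsymbol A\boldsymbol y,(I-\zeta\boldsymbol W)\boldsymbol y\rangle_{\boldsymbol Q}=\boldsymbol y^{\mathsf H}\big(Q(I-\zeta W)\otimes A^\top\big)\boldsymbol y=\sum_{r:\,v_r\ne0}a_r\|v_r\|_Q^2(1-\zeta w_r),$$
where $w_r:=\langle v_r,Wv_r\rangle_Q/\|v_r\|_Q^2$.

By Lemma 2(ii), $1-\zeta w_r$ is a convex combination of $1-\zeta$ and a point within distance $\sin\psi<1$ of $1$. It is thus a nonzero element of $\Sigma(-\psi,\max\{\beta,\psi\})$. Every summand is then a nonzero element of the sector in the statement, whose opening is less than $\pi$ by (3). ∎

### 3) Auxiliary results

On sequences indexed by $\mathbb Z$, we let $\zeta$ denote the delay, $(\zeta\xi)^k=\xi^{k-1}$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of square summable sequences. The next lemma is the discrete Zames–Falb inequality [16].

**Lemma 4.** Let $g\ge0=g(0)$ be convex. Let $\xi,\nu$ be square summable, with $\nu^k\in\partial g(\xi^k)$ for all $k$. Let $M=\sum_{t\in\mathbb Z}M_t\zeta^t$ have summable coefficients, with $M_t\le0$ for $t\ne0$ and $M(1)\ge0$. Then $\langle\nu,M\xi\rangle_2\ge0$.

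*Proof.* Since $0\le g(\xi^k)\le\langle\nu^k,\xi^k\rangle$, the sequence $g(\xi^k)$ is summable and $\langle\nu,\xi\rangle_2\ge0$. Summing $\langle\nu^k,\xi^k-\xi^{k-t}\rangle\ge g(\xi^k)-g(\xi^{k-t})$ over $k$ gives $\langle\nu,(1-\zeta^t)\xi\rangle_2\ge0$. Finally, $M=M(1)+\sum_{t\ne0}|M_t|(1-\zeta^t)$. ∎

Linear convergence follows once we show that every trajectory satisfies
$$\sum_{k\ge0}\|\boldsymbol y^k\|^2\le C\|\boldsymbol y^0\|^2.\tag{8}$$
Indeed, by time invariance the tails $E_k:=\sum_{t\ge k}\|\boldsymbol y^t\|^2$ then satisfy $E_k\le C\|\boldsymbol y^k\|^2$, so $E_{k+1}\le(1-1/C)E_k$.

Lastly, let $h_{i,t}:=\sum_{s>t}f_{i,s}$ for $t\ge0$. These numbers decay geometrically. The series $f_i:=\sum_{t\ge1}f_{i,t}\zeta^t$ and $h_i:=\sum_{t\ge0}h_{i,t}\zeta^t$ satisfy the renewal identities
$$(1-\zeta)h_i=1-f_i,\qquad(1-f_i)\,[(I-\zeta W)^{-1}]_{i,i}=1.\tag{9}$$

### 4) Proof of Theorem 1

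Let $U(y):=P(x^*+y)-P(x^*)-\langle F(x^*),y\rangle$. Then $\nabla U=G$ and $0\le U(y)\le\frac{\ell_0}2\|y\|^2$. By the descent lemma in block $i$ and (1),
$$U(\boldsymbol y_i^k)\le U(\hat{\boldsymbol y}_i^{k-1})-\Big(\frac1{\alpha_i}-\frac{\ell_i}2\Big)\|u_i^k\|^2-\langle\nu_i^k,u_i^k\rangle.$$
Jensen's inequality for $U-\frac\mu2\|\cdot\|^2$, the identity $q^\top W=q^\top$ and Lemma 1 give
$$\sum_iq_iU(\hat{\boldsymbol y}_i^{k-1})\le\sum_iq_iU(\boldsymbol y_i^{k-1})-\frac\mu2(1-\bar\sigma^2)\|\boldsymbol y_\perp^{k-1}\|_{\boldsymbol Q}^2.$$
Summing over $k=1,\dots,T$, we obtain
$$c\sum_{k=1}^T\big(\|u^k\|^2+\|\boldsymbol y_\perp^{k-1}\|^2\big)\le C\|\boldsymbol y^0\|^2-\sum_iq_i\sum_{k=1}^T\langle\nu_i^k,u_i^k\rangle.\tag{10}$$
Let $Y_T^2:=\sum_{k=0}^{T-1}\|\boldsymbol y^k\|^2$. We compare both sides of (10) with $Y_T$.

*Right-hand side.* Agents other than $i$ only average their estimates of block $i$. Expanding these averages backwards, until the chain returns to $i$ or reaches time $0$, gives
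$$u_i^k=\xi_i^k-\sum_{t=1}^{k-1}f_{i,t}\xi_i^{k-t}-r_i^k,\qquad\|r_i^k\|\le h_{i,k-1}\|\boldsymbol y^0\|.$$
Apply Lemma 4 with $M=1-f_i$, after setting $\xi_i$ and $\nu_i$ to zero outside $1\le k\le T$. Since $\|\nu^k\|\le C\|\boldsymbol y^{k-1}\|$, we get
$$-\sum_{k=1}^T\langle\nu_i^k,u_i^k\rangle\le\sum_{k=1}^T\langle\nu_i^k,r_i^k\rangle\le C\|\boldsymbol y^0\|Y_T.$$

*Left-hand side.* Let $e_k:=\|u^k\|+\|\boldsymbol y_\perp^{k-1}\|$. The vectors $\xi^k$ and $\hat{\boldsymbol y}_i^{k-1}$ are within $Ce_k$ of $\bar y^{k-1}$. Hence (1) gives $\|G(\xi^k)+\nu^k\|\le Ce_k$. Since $\langle G(\xi^k)+\nu^k,\xi^k\rangle\ge\mu\|\xi^k\|^2$, we have $\|\xi^k\|\le Ce_k$, and so $\|\boldsymbol y^{k-1}\|\le Ce_k$.

Therefore (10) implies $Y_T^2\le C\|\boldsymbol y^0\|^2+C\|\boldsymbol y^0\|Y_T$ for all $T$, which yields (8). ∎

### 5) Proof of Theorem 3

We use the homotopy method of [17]. For $\tau\in[0,1]$, define $\mathcal T_\tau$ by replacing $\operatorname{prox}_{\alpha_ig_i}$ in $\mathcal T$ with $(1-\tau)\mathrm{Id}+\tau\operatorname{prox}_{\alpha_ig_i}$. Proximal maps are exactly the nonexpansive gradients of convex functions [18]. The new map is therefore $\operatorname{prox}_{\alpha_ig_i^\tau}$ for some convex $g_i^\tau$. Since it fixes $0$, we can take $g_i^\tau\ge0=g_i^\tau(0)$.

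Consider the perturbed recursion
$$\boldsymbol y^k=\mathcal T_\tau(\boldsymbol y^{k-1})+\boldsymbol d^k,\tag{11}$$
with all sequences zero for $k<0$. In Steps 1–3 we show that, if $\boldsymbol y$ and $\boldsymbol d$ are both square summable, then
$$\|\boldsymbol y\|_2\le C_0\|\boldsymbol d\|_2.\tag{12}$$
All constants are independent of $\tau$. We write $a\simeq b$ if $\|a-b\|_2\le C\|\boldsymbol d\|_2$.

*Step 1: the pairing.* As in (1) and (2), there are sequences $u,\nu,\xi$, of norm at most $C\|\boldsymbol y\|_2$, such that $\nu_i^k\in\partial g_i^\tau(\xi_i^k)$ and
$$(I-\zeta\boldsymbol W)\boldsymbol y\simeq\mathcal R^\top u,\qquad\xi\simeq\mathcal R\boldsymbol y,\qquad D_iu_i+\mathcal R_iA\boldsymbol y_i+\nu_i\simeq0.\tag{13}$$
Let $p:=\bar Q^{-1}\bar y$. Taking means in the first relation gives $u\simeq(1-\zeta)p$. By Lemma 1, the series
$$\Gamma:=(1-\zeta)(I-\zeta W)^{-1}=\mathbf 1q^\top+(1-\zeta)\sum_{t\ge0}\zeta^tW^t(I-\mathbf 1q^\top)$$
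has summable coefficients. Set $\boldsymbol v:=(\Gamma\otimes I_n)\mathcal R^\top p$. Then $\boldsymbol v$ and $\boldsymbol y$ have the same mean, and
$$(I-\zeta\boldsymbol W)\boldsymbol v=\mathcal R^\top(1-\zeta)p\simeq(I-\zeta\boldsymbol W)\boldsymbol y.$$
Lemma 1 thus gives $\boldsymbol v\simeq\boldsymbol y$. By (9), $p_i=h_i\boldsymbol v_{i,i}\simeq h_i\xi_i$.

Let $\gamma:=1/2-\varphi/\pi\in(0,1/2]$, so that (4) reads $\theta\le\gamma\pi/2$. Define
$$\Lambda:=(1-\zeta^{-1})^\gamma=1-\sum_{s\ge1}b_s\zeta^{-s},\qquad\Pi:=\Lambda\,(1-\zeta)+\varepsilon,$$
with $\varepsilon>0$ to be chosen. The binomial coefficients $b_s$ are positive and decreasing, and they sum to $1$. Pairing the last relation in (13) with $q_i\Pi p_i$ yields
$$\sum_iq_i\big\langle D_i(1-\zeta)p_i+\mathcal R_iA\boldsymbol v_i,\ \Pi p_i\big\rangle_2+\sum_iq_i\langle\nu_i,\Pi h_i\xi_i\rangle_2\le C\|\boldsymbol d\|_2\|\boldsymbol y\|_2.\tag{14}$$

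*Step 2: the second sum in (14) is nonnegative.* We apply Lemma 4 to $M:=\Pi h_i=\Lambda\,(1-f_i)+\varepsilon h_i$, for which $M(1)=\varepsilon h_i(1)>0$. The sign pattern of $\Lambda\,(1-f_i)$ is a discrete analogue of Vigon's theorem on Wiener–Hopf factors with decreasing densities [19]; we check it directly. For $t\ge1$,
$$M_{-t}=-b_t+\sum_{s\ge1}b_{t+s}f_{i,s}\le0,\qquad M_t=\varepsilon h_{i,t}-\sum_{s\ge1}b_s(f_{i,t}-f_{i,t+s}).$$
From any state, the chain visits $i$ within the next $N$ steps with probability at least some $\chi>0$. By monotonicity of the return probabilities,
$$\chi h_{i,t}\le f_{i,t+1}+\dots+f_{i,t+N}\le Nf_{i,t},\qquad sf_{i,t+s}\le h_{i,t}.$$
Hence $f_{i,t+s}\le f_{i,t}/2$ for $s\ge2N/\chi$, and
$$\sum_{s\ge1}b_s(f_{i,t}-f_{i,t+s})\ge h_{i,t}\,\frac\chi{2N}\sum_{s\ge2N/\chi}b_s.$$
So $M_t\le0$ for all $t\ge1$ if $\varepsilon$ is small enough, and Lemma 4 applies.

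*Step 3: the first sum in (14) is at least $c\|p\|_2^2$.* Pass to Fourier transforms, with $\zeta=e^{-\mathrm i\omega}$. By Parseval's identity, the sum equals $\frac1\pi\int_0^\pi(\Psi_1+\varepsilon\Psi_0)\,d\omega$, where
$$\Psi_1:=|1-\zeta|^2(\operatorname{Re}\Lambda)\sum_iq_ip_i^{\mathsf H}D_ip_i+\operatorname{Re}\big[\Lambda\,\langle\boldsymbol A\boldsymbol v,(I-\zeta\boldsymbol W)\boldsymbol v\rangle_{\boldsymbol Q}\big],$$
$$\Psi_0:=\operatorname{Re}\sum_iq_i\big\langle D_i(1-\zeta)p_i+\mathcal R_iA\boldsymbol v_i,\ p_i\big\rangle.$$
Both are Hermitian forms in $p\in\mathbb C^n$ that depend continuously on $\omega\in[0,\pi]$.

For $\omega\in(0,\pi]$, Lemma 3 applies with $\psi=\varphi$ and $\beta=(\pi-\omega)/2<\pi/2$. Moreover, $\arg\Lambda=-\gamma\beta$, and $\boldsymbol v\ne0$ if $p\ne0$. The bracket in $\Psi_1$ is then nonzero, with argument in
$$\big[-\varphi-\theta-\gamma\beta,\ \ \max\{\beta,\varphi\}+\theta-\gamma\beta\big].$$
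This interval lies inside $(-\pi/2,\pi/2)$, because
$$\varphi+\theta+\gamma\beta<\varphi+\gamma\pi=\frac\pi2,\qquad(1-\gamma)\beta+\theta<\frac\pi2.$$
Since also $\operatorname{Re}\Lambda\ge0$ and $D_i\succeq0$, the form $\Psi_1$ is positive definite on $(0,\pi]$. It vanishes at $\omega=0$.

At $\omega=0$ we have $\boldsymbol v_i=\bar Qp$, so $\Psi_0\ge\mu\|\bar Qp\|^2$. Thus $\Psi_0$ is uniformly positive definite on some interval $[0,\omega_0]$ with $\omega_0>0$. By compactness, $\Psi_1$ is uniformly positive definite on $[\omega_0,\pi]$. For small $\varepsilon$, we conclude that $\Psi_1+\varepsilon\Psi_0\ge c\|p\|^2$ on $[0,\pi]$.

Now (14) gives $\|p\|_2^2\le C\|\boldsymbol d\|_2\|\boldsymbol y\|_2$. Also, $\boldsymbol y\simeq\boldsymbol v$ gives $\|\boldsymbol y\|_2\le C(\|p\|_2+\|\boldsymbol d\|_2)$. Together these imply (12).

*Step 4: homotopy.* Call $\tau$ *stable* if every square summable $\boldsymbol d$ in (11) produces a square summable $\boldsymbol y$. By Theorem 2, $\tau=0$ is stable.

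If $\tau$ is stable, then by causality (12) also holds on every finite horizon, for every input. A solution of (11) for $\tau'$ is a solution for $\tau$ with input $\boldsymbol d^k+(\mathcal T_{\tau'}-\mathcal T_\tau)(\boldsymbol y^{k-1})$, and
$$\|(\mathcal T_{\tau'}-\mathcal T_\tau)(\boldsymbol y)\|\le C_1|\tau'-\tau|\,\|\boldsymbol y\|.$$
If $|\tau'-\tau|\le1/(2C_0C_1)$, this solution satisfies (12) with constant $2C_0$ on every finite horizon. So $\tau'$ is stable.

After finitely many such moves, $\tau=1$ is stable. Taking $\boldsymbol d^0=\boldsymbol y^0$ and $\boldsymbol d^k=0$ for $k\ne0$ in (12) gives (8). ∎

### 6) Proof of Theorem 4

We use Hurwitz's theorem on $\mathbb C_+:=\{s\mid\operatorname{Re}s>0\}$: if analytic functions converge locally uniformly to a limit that has a zero and is not identically zero, then they eventually have a zero.

*Step 1: the network.* Let $Z$ be the $m\times m$ cyclic shift. Choose $a\in[1/2,1]$ with $(2a-1)\cot(\pi/m)=\tan\varphi$, and let $L_0:=I-aZ-(1-a)Z^\top$. Then $L_0=\sum_{r=0}^{m-1}\lambda_rv_rv_r^{\mathsf H}$, where the $v_r$ are the orthonormal Fourier vectors and
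$$\lambda_r=1-\cos\frac{2\pi r}m+\mathrm i(2a-1)\sin\frac{2\pi r}m.$$
So $\lambda_0=0$, $\arg\lambda_1=\varphi$, and $L_0$ has angle $\varphi$. Attach a twin to each node by an undirected link of weight $R>0$:
$$L:=L_0\otimes\begin{bmatrix}2&0\\0&0\end{bmatrix}+R\,I_m\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
This graph is balanced and strongly connected, and its longest simple cycle has length $m$. The second term is positive semidefinite and vanishes on vectors in which twins agree, so $L$ has angle $\varphi$. This proves (i).

Let $K(s):=(sI+L_0)^{-1}$. In the Fourier basis, $(sI+L)^{-1}$ has the diagonal blocks
$$\frac1{s(s+2\lambda_r)+2R(s+\lambda_r)}\begin{bmatrix}s+R&R\\R&s+2\lambda_r+R\end{bmatrix}.$$
Hence, locally uniformly on $\mathbb C_+$,
$$(sI+L)^{-1}\to K(s)\otimes\tfrac12\mathbf 1_2\mathbf 1_2^\top\qquad\text{as }R\to\infty.\tag{15}$$

*Step 2: the game.* Let $b_0:=te^{\mathrm i\theta}$ and $b_1:=e^{-\mathrm i\theta}$, with $t>0$. The function $b_0/s+b_1/(s+\lambda_1)$ vanishes at
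$$s=-\frac{t\lambda_1e^{2\mathrm i\theta}}{1+te^{2\mathrm i\theta}}.$$
Since $\varphi+2\theta\in(\pi/2,3\pi/2)$, this point lies in $\mathbb C_+$ for small $t$. Fix such a $t$. By Hurwitz's theorem, we can choose small $b_2,\dots,b_{m-1}>0$ so that $\sum_rb_r/(s+\lambda_r)$ has a zero $s_0\in\mathbb C_+$.

Define $B$ by $B^\top:=\sum_rb_rv_rv_r^{\mathsf H}$. Row $i$ of $B\circ K(s)$ has sum
$$[K(s)B^\top]_{i,i}=\frac1m\sum_r\frac{b_r}{s+\lambda_r},$$
so $B\circ K(s_0)$ is singular. Taking real and imaginary parts entrywise, set
$$A:=\operatorname{Re}B\otimes I_2+\operatorname{Im}B\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Diagonalizing the $2\times2$ factor shows that $A$ is unitarily similar to $\operatorname{diag}(B,\overline B)$. Hence $A$ is strongly monotone, with angle $\theta$. The map $x\mapsto Ax$ is the pseudo-gradient of the game $J_i=\frac12A_{ii}x_i^2+x_i\sum_{j\ne i}A_{ij}x_j$.

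The same diagonalization gives
$$\det\big(A\circ(K(s)\otimes\mathbf 1_2\mathbf 1_2^\top)\big)=\det(B\circ K(s))\,\det(\overline B\circ K(s)).$$
This function vanishes at $s_0$. It is not identically zero, since $sK(s)\to I$ as $s\to\infty$ and $B$ has nonzero diagonal entries. By (15), we can fix $R$ so that
$$\Delta(s):=\det\big(A\circ(sI+L)^{-1}\big)$$
has a zero in $\mathbb C_+$. Letting $s\to\infty$ shows again that $\Delta\not\equiv0$.

*Step 3: divergence.* Given the steps, let $W=I-\varepsilon L$. As $\varepsilon\to0$, the determinant of
$$\varepsilon\operatorname{diag}((\alpha_i^{-1})_i)+A\circ\big(W(sI+L)^{-1}\big)$$
tends to $\Delta(s)$ locally uniformly. So, for all small $\varepsilon$, this matrix has a kernel vector $u\ne0$ at some $s\in\mathbb C_+$.

Let $z:=1+\varepsilon s$ and $Y:=\varepsilon^{-1}(sI+L)^{-1}\operatorname{diag}(u)\ne0$. Then
$$zY=WY+\operatorname{diag}(u),\qquad u_i=-\alpha_i\sum_jA_{ij}[WY]_{i,j}.$$
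The stacked rows of $Y$ thus form an eigenvector of $\mathcal T$ with eigenvalue $z$, and $|z|>1$. Its real or imaginary part gives a diverging trajectory. ∎

### 7) Proof of Theorem 5

Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product $\operatorname{Re}(\bar ab)$. Let $\omega:=\eta/4$. For small $\varepsilon>0$, set
$$W:=\begin{bmatrix}1-\varepsilon&\varepsilon\\\varepsilon&1-\varepsilon\end{bmatrix},\quad z:=e^{\mathrm i\varepsilon\omega},\quad h:=\frac{\varepsilon z}{z-1+\varepsilon(2-z)},\quad u:=(z-1)(1+h).$$
Substitution shows that
$$W\operatorname{col}(1+u,h)=z\operatorname{col}(1,h).\tag{16}$$
For $i=1,2$, define
$$\beta_i:=\frac{2+u/\alpha_i}h-\mathrm i\eta,\qquad R_i:=|1-\beta_ih|,\qquad r_i:=|h-\beta_i|.$$
As $\varepsilon\to0$, we have $h\to1/(1+\mathrm i\omega)$, $u\to0$ and $\beta_i\to2-2\mathrm i\omega$. Therefore
$$R_i^2\to\frac{1+9\omega^2}{1+\omega^2},\qquad r_i^2\to\frac{(1+2\omega^2)^2}{1+\omega^2}.$$
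Since $0<\omega\le1/4$, the first limit is larger, so $R_i>r_i$ for small $\varepsilon$. Define
$$P(x):=\frac12\|x\|^2+\sum_{i=1}^2\frac{R_i}{2(R_i-r_i)}\max\big\{|x_i-\beta_ix_{-i}|-r_i,\,0\big\}^2,$$
$$J_i(x):=P(x)+\eta\operatorname{Re}(-\mathrm i\,\overline{x_i}\,x_{-i}).$$
Then $F=\nabla P+\eta S$, where $S(x_1,x_2)=(-\mathrm ix_2,-\mathrm ix_1)$ is skew-symmetric with norm $1$.

Each term of the sum in $P$ is a positive multiple of a squared distance to a disc, composed with a linear map. Hence $P$ is $1$-strongly convex, and $F$ is Lipschitz with constant at most
$$1+\eta+\sum_i\frac{R_i(1+|\beta_i|^2)}{R_i-r_i}.$$
As $\varepsilon\to0$, this bound tends to a finite limit that depends only on $\eta$. Taking $\ell_0$ to be that limit plus one proves (i) for small $\varepsilon$.

Since $F(0)=0$, the NE is $0$. At the point $(1,h)$, the term $i=2$ of the sum in $P$ has zero gradient. The term $i=1$ has gradient $1-\beta_1h$ with respect to $x_1$. Thus
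$$F_1(1,h)=1+(1-\beta_1h)-\mathrm i\eta h=-u/\alpha_1.$$
In the same way, $F_2(h,1)=-u/\alpha_2$. Moreover, $F(zx)=zF(x)$, because $|z|=1$. Together with (16), this shows that
$$\boldsymbol x_1^k=z^{k-1}(1+u,\,h),\qquad\boldsymbol x_2^k=z^{k-1}(h,\,1+u)$$
is a trajectory of Algorithm 1. Its norm is constant and positive. ∎
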